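# On the gap inequalities for the covariance of a random field: a short proof and its range of validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Emery and Lantuéjoul (2026) state that, for any closed set $\mathcal E\subseteq\mathbb R$, the non-centered covariances of $\mathcal E$-valued random fields are exactly the symmetric mappings that satisfy a family of linear conditions, the gap inequalities. In this generality the statement is false: it fails for $\mathcal E=\mathbb Z$ on a two-point index set. We give a short proof, for any index set, when $\mathcal E$ is compact or equal to $\mathbb R$. We also show that the statement fails for every other closed codomain, on every uncountable index set. In the compact case, the usual Hahn–Banach argument is replaced by a greedy choice of realizations, analyzed by expanding a square. With weights, the same choice proves a corrected statement for every codomain: the gap inequalities describe the closure of the set of covariances under pointwise convergence.

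**Keywords:** gap inequalities, realizability, non-centered covariance, herding.

## 1 Introduction

This article concerns the second-order moments of random fields whose values are confined to a prescribed set. Let $\mathbb X$ be a non-empty index set, with no structure assumed, and let $\mathcal E$ be a non-empty subset of $\mathbb R$, called the *codomain*. A *random field* on $\mathbb X$ valued in $\mathcal E$ is a family $Z=\{Z(x):x\in\mathbb X\}$ of $\mathcal E$-valued random variables on a common probability space $(\Omega,\mathcal A,\mathbb P)$. When they are square integrable, the *non-centered covariance* of $Z$, or covariance for short, is
$$\rho(x,y)=\mathbb E\big(Z(x)Z(y)\big),\qquad x,y\in\mathbb X .$$
The problem is to recognize the mappings $\rho$ that arise in this way.

For $\mathcal E=\mathbb R$, they are the symmetric positive semidefinite mappings (Doob, 1953). Two-point codomains require further inequalities (McMillan, 1955; Shepp, 1967; Quintanilla, 2008). The main theorem of Emery and Lantuéjoul (2026, Theorem 1) proposes one criterion, the gap inequalities, for all closed codomains and all index sets.

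For compact $\mathcal E$, their proof defines a linear functional on quadratic polynomials, checks that it is well defined and positive, extends it by the Hahn–Banach theorem, and represents the extension by a measure. Lachièze-Rey and Molchanov (2015, Corollary 2.7) give an abstract form of this argument, which also covers the compact case. In finite dimension, Fialkow and Nie (2010, Theorem 2.2) use a separating hyperplane to show that positivity on a closed set characterizes the *limits* of truncated moment sequences. Without compactness, positivity is known not to ensure a representing measure in general; see these two works and Kuna et al. (2011).

This obstacle affects the theorem of Emery and Lantuéjoul, which **is false as stated and therefore cannot be proved at full strength**. We prove it for every closed codomain for which it holds on all index sets, and correct it for the others:

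- The criterion is valid when $\mathcal E$ is compact or equal to $\mathbb R$ (Theorem 1).
- For any $\mathcal E$, it characterizes the pointwise closure of the set of covariances (Theorem 2).
- For any closed unbounded $\mathcal E\ne\mathbb R$, it is invalid on every uncountable index set (Theorem 3).

The simplification is to use the current error as the test matrix. The gap inequality then supplies a realization whose error is not aligned with the current one, so that $N$ realizations accumulate an error of order $\sqrt N$ only. No functional has to be constructed or extended, and no separation theorem is needed. The recursion itself is borrowed. It underlies the approachability theorem of Blackwell (1956) and the perceptron bound of Novikoff (1962), and it is used to match moments under the name *herding* (Welling, 2009; Bach et al., 2012). Here it serves to prove that the target moments are realizable. The case $\mathcal E=\mathbb R$ keeps its classical Gaussian proof.

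Section 2 gives the definitions and two lemmas. Section 3 states the theorems, and Section 4 concludes. Appendix A discusses the integers and the half-lines, and Appendix B contains the proofs.

## 2 Background material

Notation: vectors are rows, and $|\boldsymbol z|$ is the Euclidean norm. Square matrices carry the inner product $\langle\boldsymbol A,\boldsymbol B\rangle=\operatorname{tr}(\boldsymbol A\boldsymbol B^\top)$ and its norm $\|\cdot\|$. Thus $\boldsymbol z\boldsymbol\Lambda\boldsymbol z^\top=\langle\boldsymbol\Lambda,\boldsymbol z^\top\boldsymbol z\rangle$ and $\|\boldsymbol z^\top\boldsymbol z\|=|\boldsymbol z|^2$.

### 2.1 Definitions

**Definition 1** (Gap; Emery & Lantuéjoul, 2026). The *gap* on $\mathcal E$ of a real matrix $\boldsymbol\Lambda$ of order $n$ is
$$\gamma(\boldsymbol\Lambda,\mathcal E)=\inf\{\boldsymbol z\boldsymbol\Lambda\boldsymbol z^\top:\boldsymbol z\in\mathcal E^n\}\in[-\infty,+\infty).$$

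**Definition 2** (Simple field). A random field is *simple* if it has finitely many realizations.

**Definition 3** (Approximable mapping). A mapping $\rho:\mathbb X\times\mathbb X\to\mathbb R$ is *approximable* by a class of random fields if, for every finite $F\subseteq\mathbb X$ and every $\varepsilon>0$, some field of the class has a covariance within $\varepsilon$ of $\rho$ on $F\times F$. Equivalently, $\rho$ lies in the closure of their covariances in the product space $\mathbb R^{\mathbb X\times\mathbb X}$.

### 2.2 Properties

Besides Tychonoff's theorem, we rely on two textbook facts.

- **(G)** Every symmetric positive semidefinite mapping on $\mathbb X\times\mathbb X$ is the covariance of a zero-mean Gaussian random field (Doob, 1953).
- **(C)** The Radon probability measures on a compact Hausdorff space form a compact set in the weak topology, that is, the coarsest topology making $\mathbb P\mapsto\int f\,\mathrm d\mathbb P$ continuous for every continuous $f$. This follows from the Riesz and Banach–Alaoglu theorems (Rudin, 1987, Theorem 2.14; Rudin, 1991, Theorem 3.15).

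The first lemma below produces approximations, and the second passes to the limit.

**Lemma 1.** *Let $V$ be a non-empty bounded subset of a Euclidean space $H$, such that $\inf_{v\in V}\langle s,v\rangle\le0$ for every $s\in H$. Then there is a sequence $v_1,v_2,\ldots$ in $V$ with $(v_1+\dots+v_N)/N\to0$.*

**Lemma 2.** *Let $K_x$, $x\in\mathbb X$, be non-empty compact subsets of $\mathbb R$. If $\rho$ is approximable by simple fields with $Z(x)\in K_x$ for all $x$, then $\rho$ is the covariance of a random field with $Z(x)\in K_x$ for all $x$.*

## 3 Gap inequalities and non-centered covariances

### 3.1 Characterization for compact codomains and the real line

**Theorem 1.** *Let $\mathbb X$ be arbitrary, and let $\mathcal E$ be compact or equal to $\mathbb R$. The covariances of $\mathcal E$-valued random fields on $\mathbb X$ are exactly the mappings $\rho:\mathbb X\times\mathbb X\to\mathbb R$ with the following properties:*

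1. *Symmetry: $\rho(x,y)=\rho(y,x)$ for all $x,y\in\mathbb X$.*
2. *Gap inequalities: for all $n\ge1$, all $x_1,\dots,x_n\in\mathbb X$ and all real matrices $\boldsymbol\Lambda$ of order $n$, the matrix $\boldsymbol R=[\rho(x_k,x_\ell)]_{k,\ell=1}^n$ satisfies*
$$\langle\boldsymbol\Lambda,\boldsymbol R\rangle\ge\gamma(\boldsymbol\Lambda,\mathcal E).\tag{1}$$

*It is enough to require (1) for symmetric $\boldsymbol\Lambda$.*

**Remark 1.** For compact $\mathcal E$, the proof is constructive on finitely many points. Starting from $\boldsymbol S_0=\boldsymbol 0$, one may take
$$\boldsymbol z_{N+1}\in\operatorname*{argmin}_{\boldsymbol z\in\mathcal E^n}\boldsymbol z\boldsymbol S_N\boldsymbol z^\top,\qquad \boldsymbol S_{N+1}=\boldsymbol S_N+\boldsymbol z_{N+1}^\top\boldsymbol z_{N+1}-\boldsymbol R .$$
A uniform draw among $\boldsymbol z_1,\dots,\boldsymbol z_N$ then has covariance matrix $\boldsymbol R+O(N^{-1/2})$. Each step amounts to computing a gap, so no computational efficiency is claimed.

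### 3.2 Characterization of limits for arbitrary codomains

**Theorem 2.** *Let $\mathbb X$ and $\mathcal E$ be arbitrary. A mapping $\rho:\mathbb X\times\mathbb X\to\mathbb R$ satisfies conditions 1 and 2 of Theorem 1 if, and only if, it is approximable by $\mathcal E$-valued random fields. These fields can be taken simple, and it is again enough to use symmetric $\boldsymbol\Lambda$.*

**Remark 2.** Theorem 2 is the analog for covariances of Theorem 2.2 of Fialkow and Nie (2010). The proof given here builds the approximating fields explicitly.

### 3.3 Failure for the remaining closed codomains

**Theorem 3.** *Let $\mathcal E$ be closed, unbounded and different from $\mathbb R$, and let $\mathbb X$ be uncountable. Then some mapping $\rho:\mathbb X\times\mathbb X\to\mathbb R$ satisfies conditions 1 and 2 of Theorem 1 without being the covariance of any $\mathcal E$-valued random field.*

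On a Euclidean space or a sphere of positive dimension, for instance, Theorem 1 therefore lists all the closed codomains for which the criterion is valid.

**Remark 3.** Two steps fail in the sufficiency proof of Emery and Lantuéjoul (2026).

- Their Case 4 takes the convex hull of $\{\boldsymbol z^\top\boldsymbol z:\boldsymbol z\in\mathcal E^n\}$ to be closed whenever $\mathcal E$ is. Example 1 below shows that it need not be.
- Their Cases 2 and 4 take the distributions found on different finite subsets of $\mathbb X$ to be consistent. These distributions are not unique, and Example 2 shows that a consistent choice need not exist.

Neither objection concerns their Cases 1 (the real line) and 3 (compact codomains).

## 4 Concluding remarks

The characterization of covariances splits into two steps. The first turns the gap inequalities into simple fields with nearly the right covariance. It is elementary and works for every codomain. The second is a passage to the limit and does not involve the inequalities. Among closed codomains, this second step succeeds on all index sets exactly for the compact sets and the real line.

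For other closed codomains, an exact criterion valid on all index sets needs additional conditions. Conditions of this kind are developed for related problems by Kuna et al. (2011) and Lachièze-Rey and Molchanov (2015). We have not classified the codomains for which the gap inequalities suffice on a given finite or countable index set. Appendix A shows that both outcomes occur there among unbounded proper subsets of $\mathbb R$.

## Appendix A Two particular codomains

### A.1 Random fields valued in $\mathbb Z$

**Example 1.** Let $\mathbb X=\{1,2\}$, $\boldsymbol u=(1,\sqrt2)$ and
$$\boldsymbol R=\boldsymbol u^\top\boldsymbol u=\begin{bmatrix}1&\sqrt2\\ \sqrt2&2\end{bmatrix}.$$
For an integer $N\ge1$, consider the random vector equal to $(N,\lfloor N\sqrt2\rfloor)$ with probability $N^{-2}$, and to $(0,0)$ otherwise. Its covariance matrix satisfies the gap inequalities for $\mathcal E=\mathbb Z$ and tends to $\boldsymbol R$. Hence $\boldsymbol R$ satisfies them too.

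However, a field with covariance $\boldsymbol R$ has
$$\mathbb E\big([Z(2)-\sqrt2\,Z(1)]^2\big)=2-4+2=0.$$
If it is integer-valued, the irrationality of $\sqrt2$ forces $Z(1)=0$ almost surely, which contradicts $\mathbb E(Z(1)^2)=1$.

Since $\boldsymbol R$ is positive semidefinite, this also refutes the claim that symmetry and positive semidefiniteness suffice for $\mathcal E=\mathbb Z$ (Emery & Lantuéjoul, 2026, Appendix A.1).

### A.2 Random fields valued in a half-line

**Example 2** (see Peyré, 2025). Let $\mathcal E=\mathbb R_{\ge0}$, let $\mathbb X$ be uncountable, and put $\rho(x,y)=1$ if $x=y$ and $0$ otherwise. On $n$ distinct points, $\rho$ is realized by assigning $\sqrt n$ to one uniformly chosen point and $0$ to the others. The gap inequalities therefore hold.

A non-negative field on all of $\mathbb X$ with covariance $\rho$ would give uncountably many events $\{Z(x)>0\}$ of positive probability whose pairwise intersections are null. No probability space contains such a family.

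On countable index sets, the criterion does hold for the half-lines. A related representation of completely positive kernels, under a separability assumption, appears in Peyré (2025).

**Theorem 4.** *The conclusion of Theorem 1 holds for $\mathcal E=\mathbb R_{\ge0}$ and for $\mathcal E=\mathbb R_{\le0}$ when $\mathbb X$ is finite or countable.*

## Appendix B Proofs

The first three proofs form the complete argument for Theorem 1.

**Proof of Lemma 1.** Let $D=\sup_{v\in V}\|v\|$ and $s_0=0$. Given $s_N=v_1+\dots+v_N$, choose $v_{N+1}\in V$ with $2\langle s_N,v_{N+1}\rangle\le1$. Then
$$\|s_{N+1}\|^2=\|s_N\|^2+2\langle s_N,v_{N+1}\rangle+\|v_{N+1}\|^2\le\|s_N\|^2+1+D^2 .$$
Hence $\|s_N\|^2\le N(1+D^2)$, and $s_N/N\to0$. ∎

**Proof of Lemma 2.** The space $\Omega=\prod_xK_x$ is compact and Hausdorff. To each Radon probability measure $\mathbb P$ on $\Omega$, associate the covariance $(x,y)\mapsto\int\omega(x)\omega(y)\,\mathbb P(\mathrm d\omega)$ of the coordinate field. This map into $\mathbb R^{\mathbb X\times\mathbb X}$ is continuous, so by (C) its image is compact, hence closed. The image contains the covariances of the simple fields, which come from finitely supported measures. It therefore contains $\rho$. ∎

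**Proof of Theorem 1.**

*Necessity.* Symmetry is clear. For any $\mathcal E$ and any square matrix $\boldsymbol\Lambda$, the vector $\boldsymbol Z=(Z(x_1),\dots,Z(x_n))$ satisfies $\boldsymbol Z\boldsymbol\Lambda\boldsymbol Z^\top\ge\gamma(\boldsymbol\Lambda,\mathcal E)$. Taking expectations gives (1).

*Sufficiency.* If $\mathcal E=\mathbb R$, inequality (1) with $\boldsymbol\Lambda=\boldsymbol\lambda^\top\boldsymbol\lambda$ reads $\boldsymbol\lambda\boldsymbol R\boldsymbol\lambda^\top\ge0$, and (G) applies.

Let $\mathcal E$ be compact, and fix distinct points $x_1,\dots,x_n$. In the space of symmetric matrices, the set
$$V=\{\boldsymbol z^\top\boldsymbol z-\boldsymbol R:\boldsymbol z\in\mathcal E^n\}$$
is bounded, and (1) says that $\inf_{v\in V}\langle\boldsymbol\Lambda,v\rangle\le0$ for every $\boldsymbol\Lambda$. Lemma 1 gives $\boldsymbol z_1,\boldsymbol z_2,\ldots\in\mathcal E^n$ such that
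$$\frac1N\sum_{j=1}^N\boldsymbol z_j^\top\boldsymbol z_j\longrightarrow\boldsymbol R .$$
The left side is the covariance matrix of $\boldsymbol z_J$, with $J$ uniform on $\{1,\dots,N\}$. Assigning a fixed value of $\mathcal E$ to the other points of $\mathbb X$ turns $\boldsymbol z_J$ into a simple field. Thus $\rho$ is approximable by simple $\mathcal E$-valued fields, and Lemma 2 applies with $K_x=\mathcal E$.

Only symmetric test matrices have been used in this direction. ∎

**Proof of Theorem 2.**

*Necessity.* Covariances of $\mathcal E$-valued fields satisfy conditions 1 and 2, as shown above. Each instance of these conditions is a closed constraint on finitely many values of $\rho$, so approximable mappings satisfy them too.

*Sufficiency.* Fix distinct points $x_1,\dots,x_n$, and put
$$w(\boldsymbol z)=\frac1{1+|\boldsymbol z|^2},\qquad V=\{w(\boldsymbol z)(\boldsymbol z^\top\boldsymbol z-\boldsymbol R):\boldsymbol z\in\mathcal E^n\}.$$
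The elements of $V$ have norm at most $1+\|\boldsymbol R\|$. Since $0<w\le1$, inequality (1) still gives $\inf_{v\in V}\langle\boldsymbol\Lambda,v\rangle\le0$ for every symmetric $\boldsymbol\Lambda$. Lemma 1 yields points $\boldsymbol z_j\in\mathcal E^n$, with weights $w_j=w(\boldsymbol z_j)$, such that
$$\boldsymbol S_N=\sum_{j=1}^Nw_j(\boldsymbol z_j^\top\boldsymbol z_j-\boldsymbol R)=o(N).$$
Let $W_N=w_1+\dots+w_N$. Because $w_j|\boldsymbol z_j|^2=1-w_j$, taking traces gives
$$N-(1+\operatorname{tr}\boldsymbol R)\,W_N=o(N).$$
Hence $N/W_N$ is bounded, and $\boldsymbol S_N/W_N\to\boldsymbol0$.

Draw $J\in\{1,\dots,N\}$ with probabilities $w_j/W_N$. The covariance matrix of $\boldsymbol z_J$ is $\boldsymbol R+\boldsymbol S_N/W_N$, which tends to $\boldsymbol R$. Extend $\boldsymbol z_J$ to a simple field on $\mathbb X$ as before. ∎

**Proof of Theorem 3.** Let $\mathcal E$ be closed and unbounded. Suppose that every mapping on $\mathbb X\times\mathbb X$ satisfying conditions 1 and 2 is the covariance of an $\mathcal E$-valued field. We show that $\mathcal E=\mathbb R$.

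By Theorem 2, every mapping approximable by $\mathcal E$-valued fields on $\mathbb X$ is then the covariance of such a field. The same holds on any non-empty index set $\mathbb Y$ of cardinality at most that of $\mathbb X$. Indeed, one can pull the mapping back along a surjection $\mathbb X\to\mathbb Y$, which preserves approximability, realize it on $\mathbb X$, and keep one point in each fiber.

Fix $a\in\mathcal E$.

*Step 1: an additive field.* Let $\mathbb Y$ be the set of finite subsets of $\mathbb X$, which has the same cardinality as $\mathbb X$, and put
$$\rho(S,T)=a^2+\#(S\cap T).$$
Let $U\subset\mathbb X$ be finite, and let $t\in\mathcal E$ satisfy $t^2>\#U$. For $i\in U$, define $z_i(S)=t$ if $i\in S$, and $z_i(S)=a$ otherwise. Consider the field equal to $z_i$ with probability $t^{-2}$ for each $i\in U$, and identically equal to $a$ with the remaining probability. For $S,T\subseteq U$, its covariance is
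$$\Big(1-\frac{\#U}{t^2}\Big)a^2+\sum_{i\in U}\frac{z_i(S)}t\,\frac{z_i(T)}t,$$
which tends to $\rho(S,T)$ as $|t|\to\infty$ in $\mathcal E$. So $\rho$ is approximable, and is thus the covariance of an $\mathcal E$-valued field $Z$.

The increments $Z(S)-Z(\emptyset)$ have covariance $\#(S\cap T)$. The variables $B_i=Z(\{i\})-Z(\emptyset)$ are therefore orthonormal. Moreover, for each $S$,
$$Z(S)=Z(\emptyset)+\sum_{i\in S}B_i\quad\text{almost surely},\tag{2}$$
since the difference between the two sides has mean square $\#S-2\,\#S+\#S=0$.

*Step 2: arithmetic progressions in $\mathcal E$.* Consider the indices $i$ for which $B_i\le0$ almost surely. By orthonormality, the corresponding events $\{B_i\ne0\}$ have positive probabilities and null pairwise intersections. There are thus at most countably many such indices, and uncountably many indices satisfy $\mathbb P(B_i>0)>0$. Consequently, there are an integer $m\ge1$ and distinct indices $i_1,i_2,\ldots$ with
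$$\mathbb P(1/m\le B_{i_k}\le m)\ge1/m,\qquad k\ge1 .$$
With probability at least $1/m$, infinitely many of these events occur. Choose an outcome $\omega$ at which this happens and at which (2) holds for all the countably many finite sets $S\subset\{i_1,i_2,\ldots\}$.

A subsequence of $(B_{i_k}(\omega))$ converges to some $b>0$. In (2), let $S$ consist of $N$ indices taken arbitrarily far along this subsequence. Since $\mathcal E$ is closed, we obtain
$$Z(\emptyset)(\omega)+Nb\in\mathcal E\qquad\text{for every }N\ge1 .$$
The same argument applied to the variables $-B_i$ gives an arithmetic progression in $\mathcal E$ tending to $-\infty$. It follows that
$$\sup_{u\in\mathbb R}\operatorname{dist}(u,\mathcal E)<\infty .\tag{3}$$

*Step 3: an affine field.* Now take $\mathbb Y=\mathbb Q$ and $\rho(x,y)=a^2+xy$. For $t>1$, let $z_t(x)$ be a point of $\mathcal E$ nearest to $tx$. By (3), $z_t(x)/t\to x$ as $t\to\infty$. The field equal to $z_t$ with probability $t^{-2}$, and identically equal to $a$ otherwise, therefore has a covariance tending pointwise to $\rho$. So $\rho$ is the covariance of an $\mathcal E$-valued field $Z$ on $\mathbb Q$.

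The increments $Z(x)-Z(0)$ have covariance $xy$. With $B=Z(1)-Z(0)$, this gives $\mathbb E(B^2)=1$ and $Z(x)=Z(0)+xB$ almost surely. Choose an outcome $\omega$ at which $B\neq0$ and this identity holds for all rational $x$. Then $\mathcal E$ contains the dense set $Z(0)(\omega)+B(\omega)\,\mathbb Q$. Being closed, $\mathcal E$ equals $\mathbb R$. ∎

**Proof of Theorem 4.** Necessity has been proved for every codomain. Conversely, let $\rho$ satisfy conditions 1 and 2. By Theorem 2, it is approximable by simple $\mathcal E$-valued fields, and in particular $\rho(x,x)\ge0$. Since $\mathbb X$ is at most countable, there are numbers $a_x>0$ such that
$$\tau=2+\sum_{x\in\mathbb X}a_x\,\rho(x,x)<\infty .$$

Given a finite set $F$ and $\varepsilon>0$, take a simple $\mathcal E$-valued field $Z$ that vanishes outside $F$ and whose covariance is within $\varepsilon$ of $\rho$ on $F\times F$. Decreasing $\varepsilon$ if necessary, we may assume that $Q=1+\sum_{x\in F}a_xZ(x)^2$ has mean $q\le\tau$.

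Under the probability measure $(Q/q)\,\mathrm d\mathbb P$, the simple field $Y=\sqrt{q/Q}\,Z$ has the same covariance as $Z$ has under $\mathbb P$. It is valued in $\mathcal E$ and satisfies $a_xY(x)^2\le q\le\tau$ for all $x$. Lemma 2 now applies with the compact sets $K_x=\{u\in\mathcal E:a_xu^2\le\tau\}$, which depend on neither $F$ nor $\varepsilon$. ∎
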